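\documentclass[oneside]{amsart}
\usepackage{amssymb,bm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bt}{{\bm{\theta}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\T}{\bm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[Importance weights in spectral density estimation]{A short proof that the importance weights stabilise in Bayesian spectral density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chopin, Rousseau and Liseo showed that, in the FEXP model for a long-memory Gaussian series, the importance weights that turn a Whittle-type posterior into the exact one have a vanishing relative variance. We give a short, self-contained proof. The log-weight is a squared distance, and the reciprocal of the spectral density is a combination of moving sums. These two facts give a deterministic bound on the oscillation of the weights, in which the data enter through one maximal partial sum. No chaining, tests or limit theorems for Toeplitz matrices are used. The proof needs less smoothness than the original, covers all moments of the weights, and gives a polynomial rate. We also show that a lower bound on the prior mass near the true memory parameter, implicit in the original proof, cannot be omitted.
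\end{abstract}

\maketitle

\section{Introduction}

A centred stationary Gaussian series with spectral density $f$, observed at $n$ consecutive times, gives a vector
\[
\bx\sim N(\bm 0,\T(f)),\qquad \T(f)(l,m)=\hat f(l-m),\qquad
\hat f(l)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)e^{-\mathrm il\lambda}\,d\lambda .
\]
In the FEXP model, the parameter is $\bt=(d,\xi_0,\xi_1,\ldots)$ and
\[
f_\bt=\omega^{-d}e^{h},\qquad \omega(\lambda)=|1-e^{\mathrm i\lambda}|^2,\qquad
h(\lambda)=\sum_{j\ge0}\xi_j\cos(j\lambda).
\]
The likelihood $p(\bx|\bt)$ is costly to evaluate. \citet{CRL} therefore replace it by
\[
\tilde p(\bx|\bt)=(2\pi)^{-n/2}\{\det\T(f_\bt)\}^{-1/2}
\exp\Big\{-\frac12\bx^T\T(1/f_\bt)\bx\Big\}.
\]
(Our $f$ is $2\pi$ times theirs, so their $\T(1/4\pi^2f)$ is our $\T(1/f)$.) Given a prior $\Pi$, they simulate from $\pi_n(d\bt)\propto\tilde p(\bx|\bt)\Pi(d\bt)$ and give each draw the weight $w(\bt)=p(\bx|\bt)/\tilde p(\bx|\bt)$. Their main theorem states that
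\begin{equation}\label{eq:CRL}
\E^{\pi_n}[w(\bt)]=w_o\{1+o_P(1)\},\qquad
\E^{\pi_n}[w(\bt)^2]=w_o^2\{1+o_P(1)\},
\end{equation}
where $w_o=w(\bt_o)$ is the weight of the true parameter.

A proof of \eqref{eq:CRL} faces three difficulties. First, $\log w(\bt)$ involves the inverse of a Toeplitz matrix with an unbounded symbol. Second, it must be controlled uniformly over an infinite-dimensional set. Third, $\pi_n$ must concentrate fast enough to offset the large weights found far from $\bt_o$.

The original proof, which is the only one we know of, slices the parameter space according to the distance to the truth and the order of the expansion. It runs a chaining argument in each slice. It also imports posterior concentration bounds, and approximations for traces of products of Toeplitz matrices and their inverses, from \citet{RCL} and \citet{KR}. This way of handling long-memory likelihoods goes back to \citet{Dahlhaus}. In a different line of work, the error of Whittle's approximation is studied directly, mainly under short memory; see \citet{CDC}, and \citet{SRY}, who express it through linear predictions beyond the two ends of the sample.

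We too treat the error as a boundary effect, but we never compute a predictor or an inverse. Section~\ref{sec:exact} writes $2\log w(\bt)$ as the squared distance from the data, filtered by $1/f_\bt$, to the sequences supported on $\{1,\ldots,n\}$. It then expands this filter into moving sums. A moving sum pushes only a few terms outside $\{1,\ldots,n\}$, and each of them is a partial sum of the data. The triangle inequality then removes the first two difficulties at once. The resulting bound is so strong that any polynomial rate of concentration settles the third, and such a rate follows from the variance of the sample autocovariances. Section~\ref{sec:result} states the theorem and checks that it contains the original one. Appendix~\ref{app:proof} gives the proof, and Appendix~\ref{app:thin} discusses the condition on the prior of $d$.

Vectors and matrices are set in bold. We write $e_j(\lambda)=e^{\mathrm ij\lambda}$, $\av u=(2\pi)^{-1}\int_{-\pi}^\pi u$ and $\|u\|_*=\sum_{j\in\mathbb Z}(1+|j|)|\hat u(j)|$. We abbreviate $f=f_\bt$ and $g=1/f_\bt$; primes and the subscript $o$ refer to $\bt'$ and $\bt_o$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ depends only on the prior and on the constants $t,\alpha,L$ below, and $a\asymp b$ means $a\lesssim b\lesssim a$. Throughout, $n\ge2$.

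\section{Exact expressions for the weights}\label{sec:exact}

\subsection{Settings}

Fix $t\in(0,1/2)$, $\alpha>1$ and $L>0$, and let
\[
\Theta=\Big\{\bt:\ 0\le d\le\tfrac12-t,\ \sum_{j\ge0}(j+1)^{2\alpha+1}\xi_j^2\le L\Big\},
\qquad \rho(\bt,\bt')=|d-d'|+\|h-h'\|_* .
\]
On $\Theta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:tail}
\sum_{j\ge J}(j+1)|\xi_j|\lesssim(J+1)^{1-\alpha},\qquad J\ge0 .
\end{equation}
In particular $\|h\|_*\lesssim1$. Since $\|\cdot\|_*$ is submultiplicative and dominates the supremum norm,
\begin{equation}\label{eq:basic}
\|e^{\pm h}\|_*\lesssim1,\qquad \|e^{-h}-e^{-h'}\|_*\lesssim\rho(\bt,\bt'),\qquad
1\lesssim f(\lambda)\lesssim|\lambda|^{-2d}.
\end{equation}

\subsection{The log-weight as a squared distance}

Let $X=\sum_{i=1}^nx_ie_i$, and let $\mathcal V$ be the real span of $e_1,\ldots,e_n$. For a bounded function $Y$, put
\[
\|Y\|_\bt^2=\av{|Y|^2f},\qquad [Y]_\bt=\min_{V\in\mathcal V}\|Y-V\|_\bt .
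\]
Then $[\cdot]_\bt$ is a seminorm over the reals. For $V=\sum_iv_ie_i$,
\[
\|gX-V\|_\bt^2=\bx^T\T(g)\bx-2\bm v^T\bx+\bm v^T\T(f)\bm v .
\]
The minimum is attained at $\bm v=\T(f)^{-1}\bx$, so that
\begin{equation}\label{eq:dist}
2\log w(\bt)=\bx^T\{\T(g)-\T(f)^{-1}\}\bx=[gX]_\bt^2 .
\end{equation}
This is the least-squares form of the classical inequality $\T(f)^{-1}\le\T(1/f)$.

\subsection{Fourier coefficients and moving sums}

For $|d|\le1/2-t$, let $c_d(l)=c_d(-l)$ be the Fourier coefficients of $\omega^d$. They are the autocovariances of a fractionally integrated noise \citep[Theorem 13.2.1]{BD}:
\[
c_d(0)=\frac{\Gamma(1+2d)}{\Gamma(1+d)^2},\qquad
c_d(l+1)=\frac{l-d}{l+1+d}\,c_d(l),\quad l\ge0 .
\]
For $l\ge1$, the logarithm of $(l-d)/(l+1+d)$ is $-(1+2d)/l+O(l^{-2})$, and its derivative in $d$ is $O(1/l)$, uniformly in $d$. Summing these estimates gives, for $l\ge1$,
\begin{equation}\label{eq:c}
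c_d(l)=-d\,b_l(d),\qquad b_l(d)\asymp l^{-1-2d},\qquad
|\partial_d\log b_l(d)|\lesssim\log(l+1).
\end{equation}
For $l\ge0$, set $\mu_l(d)=c_d(l)-c_d(l+1)=(1+2d)c_d(l)/(l+1+d)$. By \eqref{eq:c} and the mean value theorem, for $0\le d\le d'\le1/2-t$,
\begin{equation}\label{eq:mu}
|\mu_l(d)|\lesssim\frac1{(l+1)^{2+2d}},\qquad
|\mu_l(d)-\mu_l(d')|\lesssim(d'-d)\frac{\log(l+2)}{(l+1)^{2+2d}} .
\end{equation}

Let $D_l=\sum_{|m|\le l}e_m$, which is the transfer function of a moving sum of length $2l+1$. For $d\ge0$, comparing Fourier coefficients shows that $\omega^d=\sum_{l\ge0}\mu_l(d)D_l$. If $a_j$ denote the Fourier coefficients of $e^{-h}$, which are real, we obtain
\begin{equation}\label{eq:mix}
g=\sum_{j\in\mathbb Z}\sum_{l\ge0}a_j\,\mu_l(d)\,e_jD_l .
\end{equation}
Both series converge absolutely in the supremum norm. For $d>0$ this follows from \eqref{eq:mu}, and for $d=0$ only $l=0$ contributes.

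\section{Behaviour of the weights in large samples}\label{sec:result}

\subsection{Main result}

\begin{thm}\label{thm}
Let $\bt_o\in\Theta$ and $\bx\sim N(\bm0,\T(f_o))$. Let $\Pi$ be a prior on $\Theta$ such that, for some $A>0$ and all small enough $\delta>0$,
\begin{equation}\label{eq:prior}
\Pi\{\rho(\bt,\bt_o)\le\delta\}\ge\exp(-\delta^{-A}).
\end{equation}
Then there is $\eta>0$ such that, for every real $q$,
\[
\E^{\pi_n}\big|\{w(\bt)/w_o\}^q-1\big|=O_P(n^{-\eta}).
\]
Moreover, $0\le\log w_o=O_P(\log n)$.
\end{thm}

The cases $q=1$ and $q=2$ give \eqref{eq:CRL}. The last assertion sharpens the bound of order $(\log n)^{3/2}$ in the appendix of \citet{CRL}. The exact posterior has density $w/\E^{\pi_n}[w]$ with respect to $\pi_n$, so the two posteriors are also within $O_P(n^{-\eta})$ in total variation.

\subsection{The original conditions}\label{sub:orig}

\citet{CRL} work under the following conditions, with $\beta\ge\alpha>3/2$.
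\begin{itemize}
\item Under the prior, an order $k$ is geometric, and $\xi_j=0$ for $j>k$.
\item Given $k$, the vector $\bm u=((j+1)^{\alpha+1/2}\xi_j)_{0\le j\le k}$ is standard Gaussian, conditioned on $|\bm u|^2\le L$.
\item The parameter $d$ is independent of $(k,\bm u)$, and its prior has support $[0,1/2-t]$.
\item The truth satisfies $0\le d_o\le1/2-t$ and $\sum_j(j+1)^{2\beta+1}\xi_{o,j}^2\le L_o$, with $L_o$ small compared with $L$.
\end{itemize}
Their proof uses the third condition in a quantitative sense. Its lower bound on the prior mass of the set called $\mathcal B_n$ there implies that, for some $A_0>0$ and all small $\delta$,
\begin{equation}\label{eq:priord}
\Pi\{|d-d_o|\le\delta\}\ge\exp(-\delta^{-A_0}).
\end{equation}
We read the condition in the same way. It holds for the uniform prior, and for any density that is bounded below near $d_o$. Appendix~\ref{app:thin} shows that \eqref{eq:CRL} can fail if only the topological support is prescribed.

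These conditions imply those of Theorem~\ref{thm}, even when relaxed to $\beta\ge\alpha>1$ and $L_o\le L$. Clearly $\bt_o\in\Theta$ and $\Pi(\Theta)=1$. To check \eqref{eq:prior}, take $k=\lceil\delta^{-1/(\alpha-1)}\rceil$, which has prior probability at least $e^{-Ck}$, and let $\bm u_o=((j+1)^{\alpha+1/2}\xi_{o,j})_{0\le j\le k}$. The ball with centre $(1-\delta)\bm u_o$ and radius $\delta\sqrt L$ lies in $\{|\bm u|^2\le L\}$. Comparing volumes, its conditional probability is at least $e^{-L/2}\delta^{k+1}$. On this ball $|\bm u-\bm u_o|\le2\delta\sqrt L$, so Cauchy--Schwarz and \eqref{eq:tail} give $\|h-h_o\|_*\lesssim\delta+k^{1-\alpha}\lesssim\delta$. With \eqref{eq:priord}, this proves \eqref{eq:prior} for any $A>\max\{A_0,1/(\alpha-1)\}$.

\section{Conclusion}

The stability of the weights rests on a deterministic property of the FEXP model, Lemma~\ref{lem:w} below. The distribution of the data is needed only to bound a maximal partial sum and the first two moments of the sample autocovariances. We have not tried to optimise $\eta$. Like the original theorem, Theorem~\ref{thm} concerns the approximation $\tilde p$ defined above, and not the further approximations, of the determinant or by Riemann sums, that are used in practice.

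\appendix

\section{Proof of Theorem 1}\label{app:proof}

We first bound the weights, then expand the approximate likelihood, and finally integrate.

\subsection{Bounding the weights}

If $Y$ has at most $N$ non-zero Fourier coefficients, then
\begin{equation}\label{eq:sparse}
\|Y\|_\bt^2\lesssim N^{2d}\sum_m|\hat Y(m)|^2 .
\end{equation}
Indeed, on $|\lambda|>1/N$ we use $f\lesssim N^{2d}$ and Parseval's identity. On $|\lambda|\le1/N$ we have $|Y|^2\le N\sum_m|\hat Y(m)|^2$, and the integral of $f$ is $O(N^{2d-1})$. This splitting is a standard device; see \citet{Takabatake} for a finer version.

The data enter the next lemma only through
\[
Z=\max_I\ |I|^{-1/2-d_o}\Big|\sum_{i\in I}x_i\Big|,
\]
where $I$ ranges over the non-empty intervals of $\{1,\ldots,n\}$.

\begin{lem}\label{lem:w}
For all $\bx\in\mathbb R^n$ and $\bt\in\Theta$,
\begin{equation}\label{eq:global}
0\le\log w(\bt)\lesssim Z^2n^{1-2t}\log^4n .
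\end{equation}
If $\rho(\bt,\bt_o)\le1/\log n$, then
\begin{equation}\label{eq:local}
|\log w(\bt)-\log w_o|\lesssim Z^2\{\rho(\bt,\bt_o)+n^{-1}\}\log^5n .
\end{equation}
\end{lem}

\begin{proof}
Each Fourier coefficient of $e_jD_lX$ is a sum of at most $\min(2l+1,n)$ consecutive observations. At most $2(l+|j|)$ non-zero coefficients have an index outside $\{1,\ldots,n\}$, and the others can be removed by subtracting an element of $\mathcal V$. So \eqref{eq:sparse} gives
\begin{equation}\label{eq:box}
[e_jD_lX]_\bt\lesssim Z\,\{(1+|j|)(l+1)\}^{1/2+d}\min(l+1,n)^{1/2+d_o}.
\end{equation}
Note that $1/2+d\le1$, and that
\[
\sum_{l\ge1}l^{-3/2-d}\min(l,n)^{1/2+d_o}\log(l+1)\lesssim n^{(d_o-d)_+}\log^2n,
\]
as one sees by splitting the sum at $l=n$. Let $\bt,\bt'\in\Theta$ with $d\le d'$, and write $\rho=\rho(\bt,\bt')$. In the expansion \eqref{eq:mix}, the coefficients of $g-g'$ are $(a_j-a_j')\mu_l(d)+a_j'\{\mu_l(d)-\mu_l(d')\}$. The triangle inequality, with \eqref{eq:basic}, \eqref{eq:mu} and \eqref{eq:box}, therefore gives
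\begin{equation}\label{eq:two}
[gX]_\bt\lesssim Zn^{(d_o-d)_+}\log^2n,\qquad
[(g-g')X]_\bt\lesssim\rho Zn^{(d_o-d)_+}\log^2n .
\end{equation}
By \eqref{eq:dist}, the first bound proves \eqref{eq:global}.

For \eqref{eq:local}, suppose that one of $\bt,\bt'$ is $\bt_o$ and that $\rho\le1/\log n$. Then $n^{(d_o-d)_+}\le e$, so both $[gX]_\bt$ and $[g'X]_{\bt'}$ are $O(Z\log^2n)$. It remains to compare the two seminorms at $Y=g'X$, for which $\|Y\|_\infty\lesssim nZ$. Let $V$ be the projection of $Y$ on $\mathcal V$ for the norm $\|\cdot\|_\bt$. As $f\gtrsim1$,
\[
\|V\|_\infty\le\sqrt n\,\av{|V|^2}^{1/2}\lesssim\sqrt n\,\|V\|_\bt\le\sqrt n\,\|Y\|_\bt\lesssim n^{3/2}Z .
\]
The integral of $f'$ over $|\lambda|\le n^{-3/t}$ is $O(n^{-6})$. Outside this interval, $|\log(f'/f)|\le\rho(1+|\log\omega|)\lesssim\rho\log n$. Hence
\[
[Y]_{\bt'}\le\|Y-V\|_{\bt'}\le(1+C\rho\log n)[Y]_\bt+CZ/n .
\]
The same argument applies with the two seminorms exchanged, so
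\[
\big|[Y]_\bt-[Y]_{\bt'}\big|\lesssim\rho\log n\,\min([Y]_\bt,[Y]_{\bt'})+Z/n
\lesssim Z(\rho+n^{-1})\log^3n .
\]
Adding the second bound of \eqref{eq:two}, we get $|[gX]_\bt-[g'X]_{\bt'}|\lesssim Z(\rho+n^{-1})\log^3n$. Multiplying by $[gX]_\bt+[g'X]_{\bt'}$ and using \eqref{eq:dist} gives \eqref{eq:local}.
\end{proof}

\subsection{Expanding the approximate likelihood}

Let
\[
K(\bt)=\av{f_o/f-1-\log(f_o/f)}.
\]
The next lemma is a quantitative form of the usual consistency argument for Whittle's estimator, which reduces uniform convergence to that of the sample autocovariances \citep{Hannan,FT}.

\begin{lem}\label{lem:lik}
We have
\[
R_n:=\sup_{\bt\in\Theta}\Big|\log\frac{\tilde p(\bx|\bt)}{\tilde p(\bx|\bt_o)}+\frac n2K(\bt)\Big|
=O_P(n^{1-t}\log n),
\]
and $\E[\log w_o]\lesssim\log n$.
\end{lem}

\begin{proof}
The sequences $\hat g$ and $\hat f$ are the convolutions of $c_d$ and $c_{-d}$ with the Fourier coefficients of $e^{-h}$ and $e^h$. Since $1+|l+j|\le(1+|l|)(1+|j|)$, \eqref{eq:basic} and \eqref{eq:c} give
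\[
|\hat g(l)|\lesssim(1+|l|)^{-1},\qquad |\hat f(l)|\lesssim(1+|l|)^{2d-1}.
\]
Put $m_l=\min(1+|l|,n)$, so that $m_{l+j}\le(1+|j|)m_l$. For any $\bt,\bt'\in\Theta$, as $\hat g$ is summable,
\begin{equation}\label{eq:trace}
\begin{split}
\big|\tr\{\T(g)\T(f')\}-n\av{gf'}\big|
&=\Big|\sum_l\min(|l|,n)\hat g(l)\widehat{f'}(l)\Big|
\lesssim\sum_lm_l^{2d'}|\hat g(l)|\\
&\lesssim\sum_lm_l^{2d'}|c_d(l)|\lesssim n^{2(d'-d)_+}\log n .
\end{split}
\end{equation}
The last step uses \eqref{eq:c} and $\sum_{l>n}d\,l^{-1-2d}\le n^{-2d}$. Taking $\bt=\bt'=\bt_o$ gives $2\E[\log w_o]=\tr\{\T(g_o)\T(f_o)\}-n\lesssim\log n$.

Consider now the determinant. Let $V_1,\ldots,V_n\in\mathcal V$ correspond to an orthonormal eigenbasis of $\T(f)$. The eigenvalues are $\av{|V_i|^2f}$, while $\av{|V_i|^2}=1$ and $\sum_i|V_i|^2=n$. Jensen's inequality thus yields the classical bound $\log\det\T(f)\ge n\av{\log f}$. In the same way, $\log\det\T(g)\ge-n\av{\log f}$. On the other hand, $\T(g)\T(f)$ has positive eigenvalues, so $\log y\le y-1$ and \eqref{eq:trace} give
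\[
\log\det\T(f)+\log\det\T(g)\le\tr\{\T(g)\T(f)\}-n\lesssim\log n .
\]
Therefore $\log\det\T(f)=n\av{\log f}+O(\log n)$, uniformly on $\Theta$.

Finally, $\bx^T\T(g)\bx=\sum_{|l|<n}\hat g(l)S_l$, where $S_l=\sum_{i\le n-|l|}x_ix_{i+|l|}$. By \eqref{eq:trace}, its mean is $n\av{gf_o}+O(n^{1-2t}\log n)$, uniformly on $\Theta$. Write $S_l=\bx^T\bm B_l\bx$, with $\bm B_l$ symmetric and of operator norm at most $1$. By \eqref{eq:sparse}, $\T(f_o)$ has operator norm $O(n^{2d_o})$, so
\[
\operatorname{Var}S_l=2\tr[\{\bm B_l\T(f_o)\}^2]\le2\tr\{\T(f_o)^2\}
\lesssim n^{2d_o}\tr\T(f_o)\lesssim n^{2-2t}.
\]
It follows that
\[
\E\sup_{\bt\in\Theta}\Big|\sum_{|l|<n}\hat g(l)(S_l-\E S_l)\Big|
\lesssim\sum_{|l|<n}\frac{\E|S_l-\E S_l|}{1+|l|}\lesssim n^{1-t}\log n .
\]
Thus $-2\log\tilde p(\bx|\bt)=n\log(2\pi)+n\av{\log f+f_o/f}+O_P(n^{1-t}\log n)$, uniformly on $\Theta$. Subtracting the same relation at $\bt_o$ ends the proof.
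\end{proof}

We also need to compare $K$ with $\rho$. As in \citet[Lemma 3.1 of the arXiv version]{KR}, we read $d$ off the high-order cosine coefficients of $\log f$.

\begin{lem}\label{lem:K}
Let $\gamma=2(\alpha+1)/(\alpha-1)$. On $\Theta$, $\rho(\bt,\bt_o)^\gamma\lesssim K(\bt)\lesssim\rho(\bt,\bt_o)$.
\end{lem}

\begin{proof}
Write $\rho=\rho(\bt,\bt_o)$, $K=K(\bt)$ and $r=\log(f_o/f)=(d-d_o)\log\omega+h_o-h$. The upper bound follows by integrating
\[
e^r-1-r\le|r|(1+e^r)\lesssim\rho\,(1+|\log\omega|)f_o .
\]
For the lower bound, $e^r-1-r\ge\psi(|r|)$, where $\psi(y)=e^{-y}-1+y$ is convex. Since $\av{|r|}\lesssim1$, Jensen's inequality gives $K\ge\psi(\av{|r|})\gtrsim\av{|r|}^2$. All the cosine coefficients of $r$ are therefore $O(\sqrt K)$. Put $\zeta_j=\xi_{o,j}-\xi_j$. As $\log\omega=-2\sum_{j\ge1}\cos(j\lambda)/j$, this means that
\[
|\zeta_0|\lesssim\sqrt K,\qquad |j\zeta_j-2(d-d_o)|\lesssim j\sqrt K\quad(j\ge1).
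\]
Let $J\ge1$. Summing over $J\le j<2J$ and using \eqref{eq:tail} gives $J|d-d_o|\lesssim J^2\sqrt K+J^{1-\alpha}$. Summing over $j<J$, and using \eqref{eq:tail} for $j\ge J$, then gives
\[
\rho\lesssim J|d-d_o|+J^2\sqrt K+J^{1-\alpha}\lesssim J^2\sqrt K+J^{1-\alpha}.
\]
Since $K\lesssim1$, we conclude by taking $J=\lceil K^{-1/(2\alpha+2)}\rceil$, or by letting $J\to\infty$ if $K=0$.
\end{proof}

\subsection{Integrating the weights}

By \eqref{eq:sparse}, $\operatorname{Var}(\sum_{i\in I}x_i)=\|\sum_{i\in I}e_i\|_{\bt_o}^2\lesssim|I|^{1+2d_o}$. So $Z$ is the largest modulus of at most $n^2$ centred Gaussian variables with bounded variance, and a union bound gives $\mathbb P(Z>\log n)\to0$.

Let $\kappa=\min\{t/2,1/(A+1)\}$ and $\delta_n=n^{-\kappa}$. By Lemma~\ref{lem:lik}, the event $\{Z\le\log n,\ R_n\le n\delta_n\}$ has probability tending to one. We work on this event, with $n$ large, and bound the numerator and denominator of $\pi_n$ separately, in the manner of \citet{Schwartz}. We have $K\lesssim\delta_n$ on $\{\rho(\bt,\bt_o)\le\delta_n\}$, and $\delta_n^{-A}\le n\delta_n$. So \eqref{eq:prior} gives
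\[
\int\frac{\tilde p(\bx|\bt)}{\tilde p(\bx|\bt_o)}\,\Pi(d\bt)\ge e^{-Cn\delta_n}.
\]
Hence the set $U_n=\{K\le\sqrt{\delta_n}\}$ satisfies $\pi_n(U_n^c)\le\exp(Cn\delta_n-n\sqrt{\delta_n}/2)$.

Let $\eta=\kappa/(4\gamma)$. On $U_n$, Lemma~\ref{lem:K} gives $\rho(\bt,\bt_o)\lesssim n^{-2\eta}$, so $|\log(w/w_o)|\le n^{-\eta}$ by \eqref{eq:local}. On all of $\Theta$, $|\log(w/w_o)|\le n\delta_n$ by \eqref{eq:global}. Therefore
\[
\E^{\pi_n}\big|(w/w_o)^q-1\big|\le\big(e^{|q|n^{-\eta}}-1\big)
+\exp\big\{(C+|q|)n\delta_n-n\sqrt{\delta_n}/2\big\}=O(n^{-\eta}).
\]
The assertion on $\log w_o$ follows from \eqref{eq:dist}, Lemma~\ref{lem:lik} and Markov's inequality. This proves Theorem~\ref{thm}.\qed

\section{Full support for the prior of $d$ is not enough}\label{app:thin}

This example is not needed for the proof. It shows that \eqref{eq:priord} cannot simply be dropped from the conditions of Section~\ref{sub:orig}. Take $h_o=0$ and $0<d_o<1/2-t$, and keep the prior of $(k,\bm u)$. Give $d$ a density on $[0,1/2-t]$ proportional to
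\[
\exp\{-\exp(s^{-5})\}\ \text{ at }d_o+s,\qquad
\exp\{-\exp(e^{1/s})\}\ \text{ at }d_o-s,\qquad s>0 .
\]
This prior has full support. Put $s_n=(\log n)^{-1/5}$ and $r_n=1/\log\log n$.

First, $\pi_n$ concentrates on $\{d>d_o+s_n\}$. The set $\{2s_n\le d-d_o\le3s_n,\ \|h\|_*\le s_n\}$ has prior mass at least $e^{-ns_n}$ for large $n$, and $K\lesssim s_n$ on it. By contrast, $\Pi\{-r_n\le d-d_o\le s_n\}=O(e^{-n})$, and $K\gtrsim r_n^\gamma\gg s_n$ when $d<d_o-r_n$. By Lemma~\ref{lem:lik}, $\pi_n\{d\le d_o+s_n\}\le e^{-ns_n}$ with probability tending to one. By \eqref{eq:global}, this set contributes $o_P(1)$ to $\E^{\pi_n}[w]$.

Second, the weights are small when $d>d_o+s_n$. The partial sums used in \eqref{eq:box} involve only the first or the last $N=l+|j|$ observations. There are at most $2N^2$ such sums. A union bound over these sums and over $N$ shows that $Z$ may be replaced in \eqref{eq:box} by $Z^*\log(l+|j|+2)$, for a single variable $Z^*=O_P(1)$. As $1/2+d\le1-t$, the sum over $j$ remains bounded, and
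\[
[gX]_\bt\lesssim Z^*\sum_{l\ge1}l^{-1-s_n}\log(l+1)\lesssim Z^*s_n^{-2}.
\]
Together with the first step, this gives $\log\E^{\pi_n}[w]=O_P\{(\log n)^{4/5}\}$.

Third, $w_o$ is large. By \eqref{eq:c}, the non-negative Gaussian quadratic form $F=2\log w_o$ has mean
\[
\E F=-\sum_l\min(|l|,n)\,c_{d_o}(l)\,c_{-d_o}(l)\gtrsim d_o^2\log n .
\]
Since $\E F^2\le3(\E F)^2$, the Paley--Zygmund inequality gives $\mathbb P(F\ge\E F/2)\ge1/12$. Hence $\E^{\pi_n}[w]/w_o$ does not tend to one in probability.

\end{document}
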